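# Single-Run Optimization by Perturbation Analysis: Convergence and Regret Along Individual Input Sequences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The service speed of a queue can be optimized in a single run by feeding perturbation analysis estimates to a stochastic approximation algorithm, with an update after every fixed number of customers. The known guarantees rely on a probabilistic model of the input. In this paper, we analyze the same algorithm, with one scale parameter, along an individual input sequence. Under a pathwise stability condition, it converges if and only if the sample-path minimizers over moving windows converge. In particular, with step sizes $\gamma/n$, it finds the optimum whenever the average job size has a positive finite limit and the average system time has a finite limit up to slightly beyond the parameter interval. We then allow *arbitrary* arrival times, with no stability condition, and require only that local averages of the job sizes stay between two positive constants. With step sizes $\gamma n^{-\kappa}$, where $\kappa$ is drawn uniformly from $[1/2,1]$ independently of the input, the expected regret after $N$ customers is $O(N/\ln N)$ against the best fixed parameter bounded away from the fastest speed. This order is exact for the positive part of the regret, and for each fixed $\kappa$ some input makes the regret linear.

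**Keywords:** simulation, stochastic approximation, perturbation analysis, dependent input, regret.

## 1. Introduction

A queueing model is often driven by recorded traffic, or tuned while the real system operates. Its input may then be dependent, non-stationary, and at times heavy enough to overload the server. A perturbation analysis (PA) estimator can still be computed, because it uses only the observed sample path. It is less clear that an optimization algorithm built on this estimator still works.

L'Ecuyer, Giroux and Glynn [10, Lemma 2] proved that for an M/M/1 queue, stochastic approximation with PA converges in probability to the optimal mean service time, even when each iteration has a constant number of customers. This was extended to the GI/G/1 queue in [11], and a general weak convergence theory appears in [9]. Almost sure convergence is proved in [5] for regenerative updates, and in [4, 16] for updates after a fixed number of customers. Central limit theorems are given in [17]. More recent work gives finite-time bounds for independent, light-tailed input [2, 3, 12], including an $O(\ln N)$ bound on the expected regret [12]. For stationary ergodic input, the PA estimator at a fixed parameter is studied in [6].

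Two other lines of work avoid probabilistic assumptions. Deterministic necessary and sufficient conditions for stochastic approximation are known [8, 18], but they concern the noise along the algorithm's own trajectory, which is the difficult object here. Online convex optimization [19] treats arbitrary sequences of costs. Its extensions to systems with a state assume a bounded memory [1], a finite effective memory [7], or contracting dynamics [13]; the method of [13] carries derivatives across parameter changes, just as PA does. A queue with arbitrary arrivals has none of these properties, since one service time can affect any number of later customers at full strength.

In this paper, we keep the algorithm of [10] and remove the probabilistic model. Theorem 1 characterizes the stable input sequences along which it converges. This gives Lemma 2 of [10], with the same step sizes, for every stationary ergodic input that is stable and has a finite mean system time slightly beyond the parameter interval.

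Our main result, Theorem 2, makes no assumption on the arrival times, so a steady-state optimum need not exist. It says that if the job sizes have bounded and positive local averages, then for most step size exponents the algorithm does asymptotically as well as the best parameter chosen in hindsight (away from the fastest speed). The obstacle is a resonance, caused by busy periods of about $\gamma_n^{-1/2}$ customers, where $\gamma_n$ is the step size. The main idea is that one input cannot resonate with many step size scales at once. To our knowledge, no guarantee for this algorithm under arbitrary arrivals was known.

We treat a single scale parameter, as in [10], whereas several of the papers cited above allow more general parameters. Our regret bound is weaker than the one known for independent input, and an example shows that this is unavoidable for this algorithm.

Section 2 describes the queue and the algorithm. Section 3 deals with convergence, and section 4 with arbitrary arrivals. Section 5 gives examples showing that the results are sharp. The conclusion lists some open questions, and the appendix contains a lemma on weighted averages.

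## 2. The queue and the approximation scheme

### 2.1. The model and the algorithm

A single server, initially idle, serves customers $1,2,\ldots$ in order of arrival. Customer $i$ has *size* $\xi_i\ge0$, and $A_i\ge0$ is the time between arrivals $i$ and $i+1$. The sequence $\{(\xi_i,A_i)\}$ is the *input*. It is deterministic unless we say otherwise.

At parameter level $\theta$, the service time of customer $i$ is $\theta\xi_i$. If each customer $j$ is served at level $\psi_j$, Lindley's recursion gives the system time

$$X_i(\psi)=\max_{1\le u\le i}\Big[\sum_{j=u}^{i}\psi_j\xi_j-\sum_{j=u}^{i-1}A_j\Big].\tag{1}$$

When $\psi_j=\theta$ for all $j$, we write $X_i(\theta)$ and speak of the $\theta$*-queue*. The function $X_i(\theta)$ is convex and nondecreasing. A customer who does not wait starts a new *busy period*, and the maximum in (1) is attained at the first customer of the current busy period.

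The parameter lies in $\Theta=[a,b]$, where $0<a<b$. The cost of customer $i$ is $X_i(\psi)+C(\psi_i)$, where $C$ is convex and continuously differentiable on $\Theta$. Let $D=\max_\Theta|C'|$. In [10], $C(\theta)=C_1/\theta$.

Fix an integer $J\ge1$. Iteration $n\ge1$ consists of the customers $(n-1)J+1,\ldots,nJ$, who are served at level $\theta_n$. The initial value $\theta_1\in\Theta$ is arbitrary. The step sizes satisfy $\gamma_n>0$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. For a customer $i$ of iteration $n$, put
$$\phi_i=\theta_n,\qquad \beta_i=\gamma_n/J,\qquad X_i=X_i(\phi).$$
Let $u$ be the first customer of the busy period containing $i$ in the queue run by the algorithm. Define
$$z_i=i-u+1,\qquad Z_i=\sum_{j=u}^i\xi_j,\qquad G_i=\frac1{\phi_i}\sum_{j=u}^i\phi_j\xi_j,\qquad \Lambda_i=\sum_{j=u}^i(\phi_j-\phi_i)\xi_j .$$
We call $z_i$ the *position* of $i$, and $\Lambda_i$ its *lag*. The sum in $G_i$ is the age of the busy period when $i$ leaves, and $(a/b)Z_i\le G_i\le(b/a)Z_i$. The algorithm is

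$$\theta_{n+1}=\pi_\Theta(\theta_n-\gamma_nY_n),\qquad Y_n=\frac1J\sum_{i=(n-1)J+1}^{nJ}G_i+C'(\theta_n),\tag{2}$$

where $\pi_\Theta$ is the projection on $\Theta$. This is the PA algorithm of [10, equations (1) and (15)] with $T_n=J$. Since $G_i\ge0$, the parameter can rise only slowly:

$$\theta_{n+1}-\theta_n\le D\gamma_n.\tag{3}$$

### 2.2. Two basic inequalities

The first inequality below says that $G_i$ acts as a subgradient, up to the lag. The second is the usual inequality for projected gradient steps, as in [19].

**Lemma 1.** *For every sequence $\psi$ in $\Theta$, with $u$ as above,*

$$X_i-X_i(\psi)\le\sum_{j=u}^i(\phi_j-\psi_j)\xi_j=(\phi_i-\psi_i)G_i+\frac{\psi_i}{\phi_i}\Lambda_i+\sum_{j=u}^i(\psi_i-\psi_j)\xi_j .\tag{4}$$

*For every $\theta\in\Theta$,*

$$(\theta_n-\theta)Y_n\le\frac{(\theta_n-\theta)^2-(\theta_{n+1}-\theta)^2}{2\gamma_n}+|\theta_{n+1}-\theta_n|\,|Y_n|.\tag{5}$$

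PROOF. The index $u$ attains the maximum in (1) for $\phi$ and is a candidate for $\psi$. This gives the inequality in (4). The equality follows from $\Lambda_i=\phi_i(G_i-Z_i)$. For (5), the projection satisfies
$$\gamma_nY_n(\theta_{n+1}-\theta)\le(\theta_n-\theta_{n+1})(\theta_{n+1}-\theta)\le\tfrac12\big[(\theta_n-\theta)^2-(\theta_{n+1}-\theta)^2\big].$$
Divide by $\gamma_n$ and add $(\theta_n-\theta_{n+1})Y_n$. ∎

## 3. Convergence to the optimum

### 3.1. A necessary and sufficient condition

Throughout section 3, $C$ is strongly convex with modulus $\mu>0$. This holds for $C_1/\theta$.

We use the time scale of [8]. Let $t_n=\gamma_1+\cdots+\gamma_{n-1}$, and let the *window* $W(t,\rho)$ be the set of customers of the iterations $n$ with $t\le t_n<t+\rho$. The sum of the $\beta_i$ over this window tends to $\rho$ as $t\to\infty$. Define
$$F_{t,\rho}(\theta)=\sum_{i\in W(t,\rho)}\beta_i\,[X_i(\theta)+C(\theta)].$$
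For large $t$, this function has a unique minimizer $\hat\theta_{t,\rho}$ on $\Theta$. It is the answer that sample-path optimization [15] would give on the window, and it does not depend on the iterates.

We need two stability conditions, which concern only queues with a fixed parameter. Limits are taken as $t\to\infty$ with $\rho$ fixed.

**S1.** For each $\rho>0$, the indicator that some customer of $W(t,\rho)$ starts a busy period of the $b$-queue tends to 1.

**S2.** There are constants $\bar b>b$ and $M<\infty$ such that for each $\rho>0$, $\ \sum_{i\in W(t,\rho)}\beta_iX_i(\bar b)\le M\rho+o(1)$.

**Theorem 1.** *Assume that $C$ is strongly convex and that S1 and S2 hold. Let $\theta^*\in\Theta$. Then $\theta_n\to\theta^*$ if and only if $\hat\theta_{t,\rho}\to\theta^*$ for every $\rho>0$. For a random input, the same holds with all limits, including those in S1 and S2, taken in probability.*

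PROOF. Here $K$ denotes constants that do not depend on $\rho$. Let $\bar Z_i$ be the analogue of $Z_i$ in the $b$-queue. By (1), $X_i(\bar b)\ge X_i(b)+(\bar b-b)\bar Z_i$, so S2 gives
$$\sum_{i\in W(t,\rho)}\beta_i(1+\bar Z_i)\le K\rho+o(1).$$
Every queue run with parameters in $\Theta$ is empty whenever the $b$-queue is. Hence $Z_i\le\bar Z_i$, and $X_i(\cdot)$ is Lipschitz on $\Theta$ with constant $\bar Z_i$. It follows that $F_{t,\rho}$ is Lipschitz with constant $K\rho+o(1)$, and that
$$\omega:=\sum_{n:\ t-\rho\le t_n<t+\rho}\gamma_n|Y_n|\le K\rho+o(1).$$

Let $x(t)=\theta_n$, where $n$ is the first index with $t_n\ge t$. All parameters used in $W(t-\rho,2\rho)$ are within $\omega$ of $x(t)$. By S1, we may suppose that a busy period of the $b$-queue starts in $W(t-\rho,\rho)$. Then, for $i\in W(t,\rho)$, both $|X_i-X_i(x(t))|$ and $|\Lambda_i|$ are at most $\omega\bar Z_i$. By (4) and the convexity of $C$, for all $\theta\in\Theta$,
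$$X_i(x(t))+C(x(t))-X_i(\theta)-C(\theta)\le(\phi_i-\theta)\big(G_i+C'(\phi_i)\big)+K\omega(1+\bar Z_i).$$
Multiply by $\beta_i$, sum over the window, and apply (5). The last terms of (5) contribute at most $\omega^2$. We obtain, uniformly in $\theta$,

$$(x(t+\rho)-\theta)^2\le(x(t)-\theta)^2-2\big[F_{t,\rho}(x(t))-F_{t,\rho}(\theta)\big]+K\rho^2+o(1).\tag{6}$$

Also, by strong convexity, for all $x\in\Theta$,

$$2\big[F_{t,\rho}(x)-F_{t,\rho}(\hat\theta_{t,\rho})\big]\ge\mu(\rho+o(1))(x-\hat\theta_{t,\rho})^2.\tag{7}$$

Suppose that $\hat\theta_{t,\rho}\to\theta^*$ for every $\rho$, and let $e(t)=(x(t)-\theta^*)^2$. Taking $\theta=\hat\theta_{t,\rho}$ in (6) and using (7), we get
$$e(t+\rho)\le(1-\mu\rho)e(t)+K\rho^2+o(1).$$
Thus $\limsup e(t)\le K\rho/\mu$ for every $\rho<1/\mu$, and $e(t)\to0$. In the random case, the remainder may be taken between 0 and $(b-a)^2$. Its expectation then tends to zero, and the argument applies to $E[e(t)]$.

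Conversely, suppose that $\theta_n\to\theta^*$. Then (6) gives
$$F_{t,\rho}(\theta^*)-F_{t,\rho}(\theta)\le K\rho^2+o(1)$$
uniformly in $\theta$. Split a window of length $\rho$ into $k$ windows of length $\rho/k$ and add these inequalities. This yields $F_{t,\rho}(\theta^*)-F_{t,\rho}(\hat\theta_{t,\rho})\le K\rho^2/k+o(1)$. Since $k$ is arbitrary, (7) implies that $\hat\theta_{t,\rho}\to\theta^*$. ∎

### 3.2. Inputs that have a long-run average

In both parts of the next result, $\theta^*$ is the minimizer of $\alpha=w+C$ on $\Theta$.

**Corollary 1.** *Let $C$ be strongly convex, and let $\bar b>b$.*

*(a) Suppose that $N^{-1}\sum_{i\le N}\xi_i$ has a positive finite limit, and that $w(\theta)=\lim N^{-1}\sum_{i\le N}X_i(\theta)$ exists and is finite for $\theta\in\Theta\cup\{\bar b\}$. If $\gamma_n$ is nonincreasing and $\sup_n n\gamma_n<\infty$, then $\theta_n\to\theta^*$.*

*(b) Suppose that the input is stationary and ergodic, with $0<\bar bE[\xi_1]<E[A_1]<\infty$. Let $w(\theta)$ be the steady-state mean system time, and suppose that $w(\bar b)<\infty$. If $\sum|\gamma_{n+1}-\gamma_n|<\infty$, then $\theta_n\to\theta^*$ in probability. With the step sizes of (a), the convergence is almost sure.*

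PROOF. (a) By Lemma 5(a) of the appendix, S2 holds and $F_{t,\rho}\to\rho\alpha$ pointwise. The Lipschitz bound in the previous proof makes this convergence uniform, so $\hat\theta_{t,\rho}\to\theta^*$.

To check S1, write $W(t,\rho)=\{i_0,\ldots,i_1\}$. Since $i\beta_i$ is bounded, we have $i_1\ge(1+c)i_0$ for some $c>0$ and all large $t$. If no busy period of the $b$-queue starts in the window, then $\bar Z_{i_1}\ge\sum_{i=i_0}^{i_1}\xi_i\ge c'i_1$ for some $c'>0$. But $X_i(\bar b)=o(i)$, because its averages converge, and hence $\bar Z_i=o(i)$. So S1 holds, and Theorem 1 applies.

(b) By Loynes' theorem [14], for $\theta\le\bar b$ the $\theta$-queue has a stationary ergodic version, in which a customer has a positive probability of not waiting. The queue started empty coincides with that version after an almost surely finite time. Apply Lemma 5(b) to the centered stationary system times, and to the centered indicator of not waiting in the $b$-queue. This gives S1, S2 and $F_{t,\rho}\to\rho\alpha$ in probability, and we conclude as in (a). The last assertion follows from (a) and the ergodic theorem, applied at $\bar b$ and on a countable dense subset of $\Theta$. ∎

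The step size condition in (b) is assumption W3 of [10]. For the M/M/1 queue with unit arrival rate and $b<1$, any $\bar b\in(b,1)$ will do, and we recover Lemma 2 of [10]. No mixing, regeneration or differentiability of $w$ is needed.

## 4. Arbitrary arrivals

### 4.1. The regret bound

We now drop S1 and S2, and $C$ need only be convex. The queue may be overloaded at some or all parameter levels, for any length of time. We take
$$\gamma_n=\gamma n^{-\kappa},\qquad \gamma>0,\quad 1/2\le\kappa\le1 .$$
Let $N\ge2$ be a multiple of $J$, and let $m=\lceil N^{1/20}\rceil$. Fix $0<\xi_-\le\xi_+<\infty$. Our only assumption on the input concerns the sizes.

**A1.** Among the first $N$ customers, every run of at least $m$ consecutive customers has an average size in $[\xi_-,\xi_+]$.

This holds if all sizes are in $[\xi_-,\xi_+]$. It also holds almost surely for all large $N$ if the sizes are i.i.d. with an exponential moment and $\xi_-<E[\xi_1]<\xi_+$, by Chernoff's bound and the Borel–Cantelli lemma. Exponential service times are thus covered.

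Fix $\epsilon\in(0,b-a]$. A *schedule* is a sequence $\psi_1,\ldots,\psi_N$ in $[a+\epsilon,b]$ that is constant on each iteration. It may be chosen with full knowledge of the input. The *regret* against $\psi$ is
$$R_N(\kappa,\psi)=\sum_{i=1}^N\big[X_i+C(\phi_i)-X_i(\psi)-C(\psi_i)\big].$$
Let $R_N(\kappa)$ be its maximum over the constant schedules.

**Theorem 2.** *There is a constant $K$, depending only on $a,b,\epsilon,C,J,\gamma,\xi_-$ and $\xi_+$, with the following property. For all sizes satisfying A1 and all arrival times, there is a function $Q_N(\kappa)\ge0$ such that every schedule $\psi$ with $q$ changes of value satisfies*

$$R_N(\kappa,\psi)\le K(q+1)N^\kappa+Q_N(\kappa),\qquad\text{and}\qquad\int_{1/2}^1Q_N(\kappa)\,d\kappa\le\frac{KN}{\ln N}.\tag{8}$$

*In particular,*

$$\int_{1/2}^1R_N(\kappa)^+\,d\kappa\le\frac{2KN}{\ln N}.\tag{9}$$

Suppose that A1 holds for all large $N$, and that $\kappa$ is drawn once, uniformly on $[1/2,1]$ and independently of the input. Then $R_N(\kappa)^+/N\to0$ in probability. By (8), this remains true against the best schedule with $N^{o(1)}$ changes. The algorithm does not need to know $N$.

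The proof has three steps. We first reduce the regret to a sum of terms $\beta_iz_i^3$. We then show that each such term forces the $\theta$-queue to stay busy for a long time, for an interval of levels $\theta$, within a stretch where it is lightly loaded on average. Finally, a covering argument limits how often this can happen. That limit does not involve $\kappa$, so it is shared among all the exponents.

Below, $K$ and $c$ are positive constants that depend only on the quantities listed in the theorem and may change from line to line. The regret is always at most $KN^2$, so we may assume that $N$, and hence $m$, exceeds any such constant. We consider only the first $N$ customers. We will use the bounds

$$c/i\le\beta_i\le Ki^{-1/2},\qquad \beta_i\le K\beta_{4i},\qquad G_i\le K\max(z_i,m),\qquad G_i\ge cz_i\ \text{ if } z_i\ge m .\tag{10}$$

### 4.2. What happens inside a busy period

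Consider a busy period of the algorithm that starts with customer $u$, and put $\beta=\beta_u$. Write $\phi(r)$, $\xi(r)$ and $A(r)$ for the quantities attached to the customer in position $r$. If the busy period has at least $2m$ customers, let
$$p=\phi(2m),\qquad h=p-a.$$
Otherwise, let $h=0$.

By (10), an iteration that lies in this busy period and starts at a position $r\ge m$ has $cr\le Y_n\le Kr$. Hence $\phi(r)$ is nonincreasing for $r\ge2m$. Moreover,

$$\min(h,c\beta r^2)\le p-\phi(r)\le K\beta r^2\qquad\text{for } r\ge3m.\tag{11}$$

The upper bound follows by summing the updates. For the lower bound, the positions in $[2r/3,r-1]$ contain at least $cr$ complete iterations. Each of them either lowers the parameter by at least $c\beta_{u+r}r$ or leaves it at $a$. Also, $\beta_{u+r}\ge c\min(\beta,1/r)$. Thus $p-\phi(r)\ge\min(h,c\beta r^2,cr)$, and $cr\ge h$ because $m$ is large.

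By (11), $\phi(r)=a$ for $r\ge r_0:=K(m+\sqrt{h/\beta})$. By the inequality in (4), a customer in such a position contributes at most
$$(b-a)\xi_+r_0-\epsilon\xi_-r+K$$
to the regret against any schedule. We can therefore fix a constant $K_0\ge2$ such that, with
$$\tau=K_0\big(m+\sqrt{h/\beta}\big),$$
every customer in a position $r\ge\tau/2$ is served at level $a$ and contributes at most $-c\tau$.

Call an iteration *resting* if it contains a customer whose position is at least the threshold $\tau$ of that customer's busy period. The other iterations, and their customers, are *active*. Call customer $i$ *marked* if it is active, its busy period starts at $u\ge N^{3/5}$, and $\beta_uz_i^3\ge N^{-1/40}$. These notions depend on $\kappa$, but not on the schedule.

For a marked customer, $\beta\le KN^{-3/10}$, so $z_i\ge cN^{11/120}$. Thus $z_i/m$ exceeds any given constant when $N$ is large. Since $z_i<\tau$, it follows that

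$$c\beta z_i^2\le h\le b-a,\qquad z_i^2\le Ku,\qquad \beta_i\le\beta\le K\beta_i .\tag{12}$$

**Lemma 2.** *Under A1, every schedule $\psi$ with $q$ changes satisfies*
$$R_N(\kappa,\psi)\le K(q+1)N^\kappa+KN^{39/40}+K\sum_{i\ \mathrm{marked}}\beta_iz_i^3 .$$

PROOF. In a resting iteration, $\theta_n=a$ and $Y_n\ge c\tau/J-D>0$, so $\theta_{n+1}=a$. Each of its customers either has a position at least $\tau/2$ in the long busy period, or belongs to a busy period that starts within the iteration. A customer of the first kind contributes at most $-c\tau$ to the regret, and there is at least one. A customer of the second kind contributes at most $K$, by (4). So resting iterations contribute at most zero.

An active customer $i$ has $z_i\le K(m+\beta_i^{-1/2})$. Hence $z_i$, $Z_i$ and $|Y_n|$ are at most $KN^{\kappa/2}$ in active iterations. For the same reason, in every iteration,

$$|\theta_{n+1}-\theta_n|\le K\big(\gamma_nm+\gamma_n^{1/2}\big).\tag{13}$$

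For an active customer, the last sum in (4) is at most $KN^{\kappa/2}$. It vanishes unless $\psi$ changes among the preceding $KN^{\kappa/2}$ customers. Therefore
$$R_N(\kappa,\psi)\le J\sum_{n\ \mathrm{active}}(\theta_n-\psi_{nJ})Y_n+\frac ba\sum_{i\ \mathrm{active}}\Lambda_i^++KqN^\kappa .$$

Apply (5) to the first sum. The fraction in (5) is zero for resting iterations, so we may sum it over all iterations. On each stretch where $\psi$ is constant, summation by parts bounds this sum by $(b-a)^2/(2\gamma_{N/J})\le KN^\kappa$. By (3),
$$\sum_{n\le N/J}|\theta_{n+1}-\theta_n|\le b-a+2D\sum_{n\le N/J}\gamma_n\le KN^{1-\kappa}\ln N.$$
So the last terms of (5) add up to at most $KN^{1-\kappa/2}\ln N\le KN^{3/4}\ln N$.

It remains to bound the lags. Active customers with $u<N^{3/5}$ have positions and lags at most $KN^{3/10}$. There are at most $KN^{3/5}$ of them, so they contribute at most $KN^{9/10}$.

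If $u\ge N^{3/5}$, each move in (13) is at most $KN^{-3/20}$. The parameter then varies by at most $KN^{-1/10}$ over the first $3m$ positions, and their total size is at most $Km$. Hence

$$\sum_{r\le3m}|\phi(r)-\phi(r')|\,\xi(r)\le KN^{-1/20}\qquad\text{for every position } r'\le3m.\tag{14}$$

This bounds $\Lambda_i$ when $z_i\le3m$. When $z_i>3m$, (11), (14) and the monotonicity of $\phi(r)$ for $r\ge 2m$ give
$$\Lambda_i=\sum_{r\le z_i}(\phi(r)-p)\xi(r)+(p-\phi_i)Z_i\le KN^{-1/20}+K\beta z_i^3 .$$
Thus the remaining unmarked customers contribute at most $KN^{39/40}$ in total. By (12), each marked customer contributes at most $K\beta_iz_i^3$. ∎

### 4.3. Comparing with queues at a fixed level

The following definitions involve only the input. An interval of customers $[v,i]$ is a $\theta$*-string* if
$$\sum_{j=v}^{k}(\theta\xi_j-A_j)>0\qquad\text{for all } v\le k<i .$$
This means that a server working at level $\theta$, and found idle by customer $v$, stays busy through customer $i$. Every initial segment of a $\theta$-string is a $\theta$-string.

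For an interval $I\subseteq[1,N]$ and $i\in I$, let $\ell_i^I(\theta)$ be the number of customers in the longest $\theta$-string that ends at $i$ and is contained in $I$. Given a constant $K_1\ge1$, call $I$ *light at level* $\theta$ if
$$\sum_{i\in I}\ell_i^I(\theta)\,\mathbf 1\{\ell_i^I(\theta)\ge m\}\le K_1|I| .$$
Singletons are light. Let $\ell_i^*(\theta)$ be the maximum of $\ell_i^I(\theta)\mathbf 1\{\ell_i^I(\theta)\ge2m\}$ over the intervals $I\ni i$ that are light at level $\theta$.

**Lemma 3.** *Under A1, there are constants $K_1$ and $c_1>0$ such that for every $\kappa$ and every marked customer $i$, we have $\ell_i^*(\theta)\ge z_i/2$ for all $\theta$ in a subinterval of $\Theta$ of length at least $c_1\beta_iz_i^2$.*

PROOF. Write $z=z_i$, and use the notation of section 4.2 for the busy period of $i$.

*The levels.* By (11) and (12), $p-\phi(r)\ge c\beta z^2$ for $z/4\le r\le z$. Also, $p-\phi(r)\ge0$ for $r\ge2m$. Together with A1 and (14), this gives, for $z/2\le k\le z$,
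$$\sum_{r\le k}(p-\phi(r))\xi(r)\ge c\beta z^3-KN^{-1/20}.$$
Since $\beta z^3\ge N^{-1/40}$, the last term can be absorbed in the first. Since $\sum_{r\le k}\xi(r)\le\xi_+z$, we can choose $c_1$ so that the left side is at least $2c_1\beta z^2\sum_{r\le k}\xi(r)$. By (12), we can also require $2c_1\beta z^2<h$. Now fix any
$$\theta\in[\,p-2c_1\beta z^2,\ p-c_1\beta z^2\,]\subset(a,b).$$

*A long string.* Let $U_k=\sum_{r\le k}(\theta\xi(r)-A(r))$, with $U_0=0$. For $z/2\le k<z$, the choice of $\theta$ gives
$$U_k\ge\sum_{r\le k}\big(\phi(r)\xi(r)-A(r)\big)>0,$$
because the last sum is the waiting time in position $k+1$. Let $k_0$ be the last index in $[0,z-1]$ with $U_{k_0}\le0$. Then $k_0<z/2$, and the positions $k_0+1,\ldots,z$ form a $\theta$-string. It ends at $i$, lies in $[u,i]$, and has more than $z/2\ge2m$ customers. It remains to find a light interval containing $[u,i]$.

*The interval.* Let $n_1$ be the iteration containing position $2m$, so that $\theta_{n_1}=p>\theta$. Let $n_0$ be the smallest index such that $\theta_n>\theta$ for all $n_0\le n\le n_1$. Let $s$ be the first customer of iteration $n_0$, and put $I=[s,i]$. We claim that

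$$s<u\qquad\text{and}\qquad|I|\ge cz^2.\tag{15}$$

If $s<u/2$, this follows from $z^2\le Ku$. Otherwise $n_0>1$ and $\theta_{n_0-1}\le\theta$, so (3) and (10) give
$$c_1\beta z^2\le p-\theta\le D\sum_{n=n_0-1}^{n_1-1}\gamma_n\le K\beta(n_1-n_0+1).$$
Hence $n_1-n_0+1\ge cz^2$, which is much larger than $2m$, and (15) follows.

*The interval is light.* For $n_0\le n<n_1$ we have $\theta_{n+1}>a$, and therefore $Y_n\le(\theta_n-\theta_{n+1})/\gamma_n$. Summation by parts gives
$$\sum_{n=n_0}^{n_1-1}Y_n\le\frac{\theta_{n_0}-\theta}{\gamma_{n_0}}+\sum_{n=n_0+1}^{n_1-1}(\theta_n-\theta)\Big(\frac1{\gamma_n}-\frac1{\gamma_{n-1}}\Big)\le K|I|.$$
Here the first term is bounded by (3) if $n_0>1$, and trivially if $n_0=1$; in the sum, $1/\gamma_n-1/\gamma_{n-1}\le1/\gamma$. These iterations include all the customers $s,\ldots,u$. Hence $\sum_{j=s}^{u}G_j\le K|I|$.

On $[s,u]$ the algorithm uses parameters larger than $\theta$. Every $\theta$-string there thus lies in one of its busy periods, so $\ell_j^I(\theta)\le z_j$ for $s\le j\le u$. By (10),
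$$\sum_{j=s}^{u}\ell_j^I(\theta)\,\mathbf 1\{\ell_j^I(\theta)\ge m\}\le K\sum_{j=s}^uG_j\le K|I|.$$
Moreover $\ell_u^I(\theta)\le z_u=1$, so no $\theta$-string in $I$ contains both $u-1$ and $u$. Hence $\ell_j^I(\theta)\le z$ for $u\le j\le i$. By (15), these customers add at most $z^2\le K|I|$. So $I$ is light if $K_1$ is large enough. ∎

From now on, $K_1$ has this value. The next proof is an interval covering argument, of the kind used for maximal inequalities on the line.

**Lemma 4.** *For every input and every $\theta$, $\ \sum_{i=1}^N\ell_i^*(\theta)\le10K_1N$.*

PROOF. Put $v_0=0$. Given $v_{k-1}<N$, consider the light intervals whose left endpoint is at most $v_{k-1}+1$. Let $I_k$ be one with the largest right endpoint, and call that endpoint $v_k$. Since singletons are light, $v_k>v_{k-1}$. The blocks $P_k=(v_{k-1},v_k]$ partition $[1,N]$, and $P_k\subseteq I_k$.

By construction, every light interval lies in the union of two consecutive blocks. Put $d_k=|P_{k-1}|+|P_k|$, with $P_0$ empty. Then $|I_k|\le d_k$ and $\sum d_k\le2N$.

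For each $i\in P_k$ with $\ell:=\ell_i^*(\theta)>0$, choose a string and a light interval $I$ that attain this value. If the string lies in $P_k$, then $2m\le\ell\le\ell_i^{I_k}(\theta)$. Since $I_k$ is light, such customers contribute at most $K_1d_k$.

Otherwise the string contains $v_{k-1}$, so $I\subseteq P_{k-1}\cup P_k$. The initial segments of the string with at least $\ell/2\ge m$ customers show that $\ell^2/4\le K_1|I|\le K_1d_k$. Thus $i-v_{k-1}<\ell\le2\sqrt{K_1d_k}$. There are at most $2\sqrt{K_1d_k}$ such customers, and they contribute at most $4K_1d_k$. Summing $5K_1d_k$ over $k$ gives the result. ∎

### 4.4. Proving the bound

PROOF OF THEOREM 2. Let $Q_N(\kappa)$ be the sum of the last two terms in Lemma 2. It is a Borel function of $\kappa$, and we must bound its integral.

Fix a customer $i\ge N^{3/5}$. Let $\lambda_i(y)$ be the Lebesgue measure of $\{\theta\in\Theta:\ell_i^*(\theta)\ge y\}$, which does not depend on $\kappa$. If $i$ is marked under the exponent $\kappa$ and $2^k\le z_i<2^{k+1}$, Lemma 3 gives
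$$\beta_i(\kappa)\le c_1^{-1}4^{-k}\lambda_i(2^{k-1}).$$
Since $\beta_i(\kappa)=(\gamma/J)\lceil i/J\rceil^{-\kappa}$, we have, for every $y\ge0$,
$$\int_{1/2}^1\beta_i(\kappa)\,\mathbf 1\{\beta_i(\kappa)\le y\}\,d\kappa\le\frac{y}{\ln\lceil i/J\rceil}\le\frac{Ky}{\ln N}.$$
Consequently,
$$\int_{1/2}^1\beta_iz_i^3\,\mathbf 1\{i\text{ marked}\}\,d\kappa\le\frac K{\ln N}\sum_{k\ge0}8^k4^{-k}\lambda_i(2^{k-1})\le\frac K{\ln N}\int_a^b\ell_i^*(\theta)\,d\theta .$$
Summing over $i$ and applying Lemma 4 proves (8). Since $\int_{1/2}^1N^\kappa d\kappa\le N/\ln N$, (9) follows. ∎

## 5. Example: batch arrivals

In this section, all sizes are 1 and $C(\theta)=C_1/\theta$ with $C_1>b^2$. This includes the values $C_1=1$ and $b=0.95$ used in [10]. Customers arrive either alone or in a *batch* of simultaneous arrivals. Each lone customer and each batch is followed by a gap long enough to empty the $2b$-queue.

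A lone customer served at level $\theta$ costs $f(\theta)=\theta+C_1/\theta$, and an iteration made of lone customers has $Y_n=f'(\theta_n)$. On $\Theta$ we have $f'\le f'(b)=-\sigma$, where $\sigma=C_1/b^2-1>0$. Lone customers thus push the parameter toward $b$.

### 5.1. Resonance with the step size

**Proposition 1.** *In this setting, fix $J$, $\gamma$ and $\kappa_0\in[1/2,1]$. There are a constant $c_0>0$ and an input with $\sup_NN^{-1}\sum_{i\le N}X_i(b)<\infty$ such that, for all large multiples $N$ of $J$,*
$$R_N(\kappa)\ge c_0N\qquad\text{whenever }\kappa\in[1/2,1]\text{ and }|\kappa-\kappa_0|\le1/\ln N .$$
*Hence the order $N/\ln N$ in (9) is exact, and no fixed exponent gives sublinear regret for all inputs satisfying A1.*

PROOF. We compare with the constant schedule $b$. The input begins with $n_0$ iterations of lone customers. If $n_0$ is large, they bring the parameter to $b$ for every $\kappa$, and they contribute nonnegative regret.

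The rest of the input is a succession of *episodes*. For a small $\eta>0$, an episode starting at iteration $n$ consists of a batch of $B=J\lceil(\eta n^{\kappa_0})^{1/2}\rceil$ customers, followed by $\lceil J\eta n^{\kappa_0}/\sigma\rceil$ iterations of lone customers.

In this proof, $c$ and $K$ do not depend on $\eta$. The symbol $o(1)$ denotes a quantity that can be made as small as we wish by taking $\eta$ small and then $n_0$ large, uniformly in $N$, in $n_0<n\le N$, and in the admissible $\kappa$.

Put $\beta=\gamma_n/J$ and $\delta=\beta B^2/2$. Since $n^{\kappa_0-\kappa}\in[1/e,e]$, we have $c\eta\le\delta\le K\eta$. The episode lasts at most $K\eta n$ iterations, so all its step sizes are $\gamma_n(1+o(1))$. Suppose that it starts with the parameter at $b$.

In the batch, the customer in position $r$ has $G_i\le(b/a)r$, so the parameter moves by at most $K\eta$. Therefore $G_i=r(1+o(1))$. The projection can act only in a bounded number of initial iterations. Summing the updates, we get
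$$b-\phi(r)=\delta\big[(r/B)^2+o(1)\big],\qquad 1\le r\le B,$$
and the parameter after the batch is $b-\delta(1+o(1))$. Relative to the $b$-queue, the algorithm saves a total system time of
$$\sum_{r=1}^B(b-\phi(r))(B-r+1)=\delta B^2\big(\tfrac1{12}+o(1)\big).$$
It saves nothing on $C$, which is decreasing.

After the batch, each iteration raises the parameter by $\sigma\gamma_n(1+o(1))$ until it reaches $b$. This takes $(1+o(1))J\eta n^{\kappa_0}/(2\sigma)$ iterations, so the next episode also starts at $b$. By convexity, $f(\theta)-f(b)\ge\sigma(b-\theta)$. The loss during this recovery is therefore at least
$$\sigma\cdot\frac{\delta^2}{2\sigma\beta}\,(1+o(1))=\delta B^2\big(\tfrac14+o(1)\big).$$

A complete episode thus contributes at least $\delta B^2/8$ to the regret. It has at most $KB^2$ customers, so it contributes at least $c\eta$ per customer. A final incomplete episode has at most $K\eta N$ customers and contributes at least $-\delta B^2\ge-K\eta^2N$. Altogether,
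$$R_N(\kappa)\ge c\eta\,(N-K\eta N-Jn_0)-K\eta^2N,$$
which proves the bound if $\eta$ is small enough. Finally, the total system time of a batch in the $b$-queue is at most $bB^2$. This is at most a constant times the length of its episode, so the averages of $X_i(b)$ are bounded. ∎

The failure here is not caused by overload. The server speeds up too late to help much with the batch, and then pays for that speed long after the batch has left.

The restriction $\epsilon>0$ in Theorem 2 is also needed. Take $\xi_i=1$, $A_i=a$ and $\theta_1>a$. Nobody waits in the $a$-queue. The algorithm settles at $a$ after a bounded number of iterations, but it keeps a backlog of at least $\theta_1-a$ forever. Its regret against $a$ is therefore linear for every $\kappa$.

### 5.2. About the step sizes in Corollary 1

**Proposition 2.** *In the setting of this section, let $\gamma_n$ be nonincreasing with $\sup_nn\gamma_n=\infty$. There is an input that satisfies the input assumptions of Corollary 1(a), along which $\theta_n$ does not converge to $\theta^*$.*

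PROOF. Choose $n_k$ with $n_k\gamma_{n_k}\to\infty$, and let $B_k=J\lceil\gamma_{n_k}^{-1/2}\rceil$. Then $B_k^2=o(n_k)$. Passing to a subsequence, we may suppose that $n_{k+1}>2n_k$, that $B_k<n_k/4$, and that $\sum_{j\le k}B_j^2=o(n_k)$. Start a batch of $B_k$ customers at iteration $\lceil n_k/2\rceil$, and let all other customers arrive alone.

The batches do not affect the long-run averages. Thus $w(\theta)=\theta$ for $\theta\le2b$, and $\theta^*=b$. For large $k$, the second half of batch $k$ contains at least $cB_k$ iterations, each with $\gamma_nY_n\ge c\gamma_{n_k}B_k$. Since $\gamma_{n_k}B_k^2\ge1$, the parameter at the end of the batch is at most $\max(a,b-c^2)<b$. ∎

## 6. Conclusion

The convergence of single-run PA optimization with a constant number of customers per iteration does not depend on a Markovian or regenerative structure. On stable input sequences, it is equivalent to the convergence of the sample-path minimizers over moving windows. Among nonincreasing step sizes, those with $n\gamma_n$ bounded are exactly the ones that work for all the inputs and costs of Corollary 1(a). For arbitrary arrivals and sizes satisfying A1, any single exponent in $[1/2,1]$ can be defeated, but a randomly chosen one gives an expected regret per customer of at most order $1/\ln N$.

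Several questions remain. Our lower bound concerns the algorithm (2), and a rule that reacts directly to the backlog may have a much smaller regret. The proof of Theorem 2 uses crossings of a level by a scalar parameter, and we do not know whether the theorem extends to several parameters or to networks. We have also made no numerical experiments, and it would be useful to know whether the resonance of section 5 appears in recorded traffic.

## A. Appendix: weighted averages over windows

The following facts are standard, and we include proofs for completeness.

**Lemma 5.** *Fix $\rho>0$.*

*(a) If $\gamma_n$ is nonincreasing, $\sup n\gamma_n<\infty$, and $\sum_{i\le N}f_i=o(N)$, then $\sum_{i\in W(t,\rho)}\beta_if_i\to0$.*

*(b) If $\sum|\gamma_{n+1}-\gamma_n|<\infty$, and $\{f_i\}$ is stationary, ergodic and integrable with mean zero, then $\sum_{i\in W(t,\rho)}\beta_if_i\to0$ in $L^1$.*

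PROOF. (a) Write $W(t,\rho)=\{i_0,\ldots,i_1\}$. By summation by parts, the absolute value of the sum is at most
$$o(1)\Big[i_0\beta_{i_0}+i_1\beta_{i_1}+\sum_{i=i_0}^{i_1-1}i(\beta_i-\beta_{i+1})\Big]=o(1)\Big[2i_0\beta_{i_0}+\sum_{i=i_0+1}^{i_1}\beta_i\Big],$$
and the last bracket is bounded.

(b) Let $\beta_i'=\beta_i$ on the window and $\beta_i'=0$ elsewhere. The total variation $V_t$ of this sequence tends to zero. For each $l\ge1$, we have $E|\sum_i\beta_i'(f_i-f_{i+l})|\le lV_tE|f_1|$. Averaging over $l=1,\ldots,L$ gives
$$\limsup_{t\to\infty}E\Big|\sum_i\beta_i'f_i\Big|\le\rho\,E\Big|\frac1L\sum_{l=1}^Lf_l\Big|.$$
The right side tends to zero as $L\to\infty$, by the mean ergodic theorem. ∎
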